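# Sustaining Information Flow in Noisy Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the mutual information $I(X;T_L)$ between the input of a noisy deep neural network (DNN) and its $L$th layer can be when the weights, the width and the input are all chosen to preserve it. With Gaussian noise of standard deviation $\beta\to0$ at every neuron, one layer can carry $\log(1/\beta)+O(1)$ nats per neuron. We prove that for arbitrarily deep ReLU and hard tanh networks the answer is $\log(1/\beta)-(1+o(1))\log\log(1/\beta)$. Up to depth $\log^2(1/\beta)$, no network does essentially better than a chain of identity maps, while beyond that depth a network that clusters its representations suffers essentially no further loss. For tanh networks the loss is also of order $\log\log(1/\beta)$. The upper bounds follow from a general inequality: noise accumulates as in a linear network until the entropy of the activation pattern is comparable to the information being carried.

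## 1. Introduction

The decrease of the mutual information $I(X;T_\ell)$ between the input of a DNN and a hidden layer, called compression, has been studied mainly as an effect of training (Shwartz-Ziv & Tishby, 2017; Saxe et al., 2018). Goldfeld et al. (2019) made this quantity meaningful by adding Gaussian noise to every neuron. They interpreted a layer as a constellation for an additive white Gaussian noise (AWGN) channel, and traced compression to clustering of that constellation.

In their model a deep representation has passed through many AWGN channels, with one affine map and one coordinatewise nonlinearity between consecutive channels. How much compression does this architecture force, whatever the weights? If the processing between channels were unrestricted, a wide network could decode and re-encode at each layer, and depth would cost nothing. A network that only forwards its signal loses about $\frac12\log L$ nats per neuron over $L$ layers. We determine where neural layers lie between these extremes.

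Strong data processing inequalities show that information eventually vanishes at fixed width (Evans & Schulman, 1999; Polyanskiy & Wu, 2016; Zhou et al., 2021), and Niesen et al. (2007) study the related problem of line networks with finite blocklength. Bounds that allow arbitrary processing between layers cannot give any loss per neuron once the width is free. Foggo & Yu (2020) maximize mutual information over the weights, with noise only in the last layer. Matzberger & Prochno (2026) study recovery from the noisy output of a random network.

On the constructive side, reliable memories can be built from unreliable binary components (Taylor, 1968; Kuznetsov, 1973; Chilappagari & Vasić, 2007). Chaudhuri & Fiete (2019) embed expander codes in Hopfield networks, and Zlokapa et al. (2022) obtain fault-tolerant computation with Gaussian-noisy neurons. The converse closest in spirit to ours is Varshney's (2015) entropy dissipation bound for binary memories. To our knowledge, neither the leading term of the capacity of deep analog networks nor a gap to the single-layer capacity was known.

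Section 3 gives the capacity of ReLU and hard tanh networks at every depth, and the order of the loss for tanh networks. Section 4 describes the networks attaining the lower bounds, in which clustering is what stops compression. Proofs are in the appendix.

## 2. Preliminary Definitions

**Noisy DNNs:** Following Goldfeld et al. (2019), a noisy DNN of width $d$ has hidden layers
$$S_\ell=\sigma(\mathrm W_\ell T_{\ell-1}+b_\ell),\qquad T_\ell=S_\ell+Z_\ell,$$
where the $Z_\ell\sim\mathcal N(0,\beta^2\mathrm I_d)$ are independent of each other and of the input $X$. The first hidden layer receives $X$, which may have any dimension and any distribution. Weights are unrestricted. We consider tanh, the ReLU $\max\{u,0\}$, and the hard tanh $\max\{-1,\min\{u,1\}\}$.

A network and input are *admissible* if $\mathbb E\|S_\ell\|^2\le d$ for all $\ell$. This is automatic for tanh and hard tanh. For ReLU it prevents the noise from being scaled away.

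**Capacity:** Define
$$C_L(\beta)\triangleq\sup\frac1d I(X;T_L),\qquad C_\infty(\beta)\triangleq\lim_{L\to\infty}C_L(\beta),$$
where the supremum is over all widths and all admissible networks and inputs. The limit exists by data processing. Logarithms are natural, and $\Lambda\triangleq\log(1/\beta)$. The AWGN capacity formula gives
$$I(S_\ell;T_\ell)\le\frac d2\log(1+\beta^{-2})\le d\Big(\Lambda+\frac{\beta^2}2\Big).\tag{1}$$

Throughout, $c$ is a numerical constant that may change between occurrences. Except in Remark 1, $\beta$ is smaller than a numerical constant.

## 3. Capacity of Deep Networks

### 3.1 Capacity Bounds

**Theorem 1.** *Let $\sigma$ be the ReLU or the hard tanh. For every $L\in\mathbb N\cup\{\infty\}$, with $L_*\triangleq\min\{L,\Lambda^2\}$,*
$$-\tfrac12\log\log(3L_*)-c\;\le\;C_L(\beta)-\Big(\Lambda-\tfrac12\log L_*\Big)\;\le\;2\log\log(3L_*)+c.$$
*In particular,*
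$$C_\infty(\beta)=\log\frac1\beta-\log\log\frac1\beta+O\Big(\log\log\log\frac1\beta\Big).$$

**Theorem 2.** *Let $\sigma=\tanh$. For every $L\ge\Lambda$, including $L=\infty$,*
$$\Lambda-c\log\Lambda\;\le\;C_L(\beta)\;\le\;\Lambda-\tfrac12\log\Lambda+\tfrac32\log\log\Lambda+c.$$

Both theorems are proven in Appendix A.3. As the noise vanishes, depth forces an unbounded loss per neuron, but this loss is a vanishing fraction of the total.

**Remark 1 (No Noise Threshold).** Replacing each neuron by $r$ copies, which the next layer averages, shows that $C_L(\beta)\ge r^{-1}C_L(\beta/\sqrt r)$. Hence for all three activations and every $\beta>0$, $C_\infty(\beta)$ is within a numerical factor of $\frac12\log(1+\beta^{-2})$.

### 3.2 Activation Patterns and Noise Accumulation

Fix $k+1$ consecutive hidden layers and renumber them $T_0,\dots,T_k$. Let $\tilde\sigma$ be a continuous piecewise linear function with a finite, nonempty set of breakpoints. The *activation pattern* $A=(A_1,\dots,A_k)$ records, for each neuron of layers $1,\dots,k$, which piece of $\tilde\sigma$ contains its preactivation. Let $\mathsf{Bin}(t)\triangleq\lfloor t/B\rfloor$ denote per-neuron binning with bin size $B\triangleq\beta^{0.7}$, and set
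$$H_A\triangleq H\big(A\,\big|\,\mathsf{Bin}(T_0)\big).$$

**Theorem 3.** *Let $\sigma$ be any activation with $\|\sigma-\tilde\sigma\|_\infty\le\beta^{1.2}$, and let $3\le k\le\Lambda^2$. Every admissible network and input satisfy*
$$\frac1dI(X;T_k)\le\Lambda-\frac12\log\frac{k}{\log k}+c+c\,\frac{H_A\log k}{d\Lambda}.$$

Theorem 3 is proven in Appendix A.1. Simply revealing $A$ to the receiver would make the network affine, but at a cost that can be of order $d\Lambda$. This is far more than the loss of order $d\log k$ that we seek. The proof instead pays for the pattern in dimensions. It discards about $H_A/\Lambda$ directions and shows that, along the remaining ones, the noise is nearly Gaussian even given $A$.

## 4. Clustering Against Compression

Consider first a minimal example with one ReLU or hard tanh neuron per layer. Let $X$ be uniform on $[\frac14,\frac12]$, and use unit weights and zero biases. Since $\sigma$ is 1-Lipschitz and fixes $X$, we have $\mathbb E(T_\ell-X)^2\le\ell\beta^2$. For $L\le\Lambda^2$ the network is admissible, and
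$$I(X;T_L)\ge h(X)-\tfrac12\log(2\pi eL\beta^2)\ge\Lambda-\tfrac12\log L-c.\tag{2}$$

To stop this loss, a network must pull its activations back to discrete levels. Rounding to one of roughly $1/\beta$ levels can be done in order $\Lambda$ layers by bit extraction (Bartlett et al., 1998). If a fraction $\epsilon$ of the neurons does the rounding, each stored value is rounded once every $\Lambda/\epsilon$ layers. Heuristically, the loss per neuron is then $\epsilon\Lambda+\frac12\log(\Lambda/\epsilon)$, whose minimum is $\log\Lambda+O(1)$.

Rounding occasionally fails, so we combine it with an expander code (Sipser & Spielman, 1996) that is decoded by the noisy neurons themselves, as in Taylor's memories.

**Theorem 4.** *For every $L\in\mathbb N$ there is an admissible network and input with $d\le\Lambda^c\log(2L)$ and*
$$\frac1dI(X;T_L)\ge\begin{cases}\Lambda-\log\Lambda-\frac12\log\log\Lambda-c,&\text{for ReLU and hard tanh},\\ \Lambda-c\log\Lambda,&\text{for tanh}.\end{cases}$$

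Theorem 4 is proven in Appendix A.2. In the experiments of Goldfeld et al. (2019), clustering merges different inputs and lowers $I(X;T_\ell)$. Here it merges noisy versions of the same input and keeps $I(X;T_\ell)$ from falling.

## 5. Conclusions and Future Work

For ReLU and hard tanh networks, we determined the compression forced by depth, including its leading constant and the depth $\log^2(1/\beta)$ at which it levels off. For tanh we determined only its order, and the constant remains open. The results are asymptotic in $\beta$, and the numerical constants are large. Our networks also use weights polynomial in $1/\beta$. It would be interesting to know what survives with bounded weights, and whether training finds any comparable form of error correction.

## A. Proofs

### A.1 Proof of Theorem 3

Write $I(X;T_k)=d(\Lambda-\Delta)$. By (1), $\Delta\ge-1$, so we may assume that $k$ exceeds a numerical constant. We may also assume $\Delta\le\log k$. Set
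$$\tau\triangleq\beta^{0.1},\qquad s\triangleq\beta^{0.9},\qquad\rho\triangleq\beta^{0.8},\qquad\text{so that}\quad\beta/s=s/\rho=\rho/B=\tau.$$
We write $\gamma$ for a standard Gaussian law, $\gamma_V$ for that law on a subspace $V$, and $\Pi_V$ for the orthogonal projection onto $V$. We repeatedly use that a $\mathbb Z^d$-valued vector with second moment at most $dM^2$, $M\ge1$, has entropy at most $d\log M+cd$.

#### A.1.1 Residual Uncertainty

For a random vector $U\in\mathbb R^d$ and side information $\mathcal G$, define
$$R(U|\mathcal G)\triangleq h(U+\beta N|\mathcal G)-h(\beta N),$$
where $N\sim\gamma$ is independent of everything else. Additional conditioning can only decrease $R$.

**Lemma 1.** *For distinct $i,j\in\{0,\dots,k\}$, we have $h(T_i)\ge-d\Delta$ and $R(T_i|T_j)\le d(\Delta+1)$.*

*Proof.* The first claim follows from $h(T_i)-h(Z_i)=I(S_i;T_i)\ge I(X;T_k)$. For the second,
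$$R(T_i|T_j)=I(S_i;T_i+\beta N|T_j)+h(Z_i+\beta N|S_i,T_j)-h(\beta N)\le I(S_i;T_i|T_j)+\tfrac d2\log2.$$
By the Markov property, $I(S_i;T_i|T_j)$ equals $I(S_i;T_i)-I(S_i;T_j)$ if $j>i$, and $I(S_i;T_i)-I(T_j;T_i)$ if $j<i$. In both cases the subtracted term is at least $I(X;T_k)$. Now apply (1). ∎

**Lemma 2.** *Let $\xi$ be a random vector in a Euclidean space. Let $F$ and $G$ be linear maps on that space, with $F$ taking values in $\mathbb R^d$, and let $\Pi=\Pi_{\ker G}$. Then*
$$R(\beta F\xi|G\xi)\ge\tfrac12\log\det(\mathrm I_d+F\Pi F^{\mathsf T})-D(P_\xi\|\gamma)-\tfrac d2.$$

*Proof.* Put $\Sigma=\mathrm I_d+F\Pi F^{\mathsf T}$ and $\eta=\Sigma^{-1/2}(F\Pi\xi+N)$. Since $G\xi$ determines $\xi-\Pi\xi$, the left side equals $\frac12\log\det\Sigma+h(\eta|G\xi)-h(N)$. If $\xi$ had law $\gamma$, then $\eta$ would be standard Gaussian and independent of $G\xi$. Data processing and the chain rule therefore give
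$$D(P_\xi\|\gamma)\ge\mathbb E\,D(P_{\eta|G\xi}\|\gamma)\ge\tfrac d2\log(2\pi)-h(\eta|G\xi).\qquad∎$$

#### A.1.2 Gaussian Coordinates

Let $\zeta_0\sim\gamma$ be independent of the network, and set
$$Y\triangleq T_0-s\zeta_0,\qquad\zeta_j\triangleq\beta^{-1}\big(T_j-\tilde\sigma(\mathrm W_jT_{j-1}+b_j)\big),\quad1\le j\le k.$$
The vectors $Y$ and $\zeta=(\zeta_0,\dots,\zeta_k)$ determine $T_0,\dots,T_k$. Hence $A=\alpha(Y,\zeta)$ for a fixed function $\alpha$.

For $j\ge1$, the law of $\zeta_j$ given the past is Gaussian with identity covariance and a mean of squared norm at most $d\beta^{0.4}$. The chain rule yields $I(T_0;\zeta_1,\dots,\zeta_k)\le d$ and
$$D(P_{Y,\zeta}\|P_Y\otimes\gamma)\le h(Y)-h(T_0)+d\le cd\log k.\tag{3}$$

Given $A$, the recursion is affine: $T_j=M_jT_{j-1}+\tilde b_j+\beta\zeta_j$, with $M_j$ and $\tilde b_j$ determined by $A$. Let $J_j\triangleq M_j\cdots M_1$ and $J_0\triangleq\mathrm I_d$.

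#### A.1.3 Discarding Contracted Directions

Given $(Y,A)$, the vector $T_k$ is a constant plus
$$\Gamma\zeta\triangleq sJ_k\zeta_0+\beta\sum_{j=1}^kM_k\cdots M_{j+1}\zeta_j.$$
Let $Q$ be the $d\times d$ diagonal block of $\Pi_{\ker\Gamma}$ corresponding to $\zeta_0$. Let $V^0=V^0(A)$ be the span of the eigenvectors of $Q$ with eigenvalue at most $\frac12$.

Since $s\le B$, we have $H(A|Y)\le H_A+H(\mathsf{Bin}(T_0)|Y)\le H_A+cd$. With (3), this gives
$$\mathbb E\,D(P_{\zeta|Y,A}\|\gamma)\le H_A+cd\log k.$$
Apply Lemma 2 conditionally on $(Y,A)$, with $F\zeta=\zeta_0/\tau$ and $G=\Gamma$, and bound $R(T_0|T_k)$ by Lemma 1. We obtain
$$\tfrac12\mathbb E\log\det(\mathrm I_d+\tau^{-2}Q)\le H_A+cd\log k.$$
Each eigenvalue above $\frac12$ contributes at least $\Lambda/20$ to the left side, so
$$\mathbb E\,(d-\dim V^0)\le c(H_A+d\log k)/\Lambda.\tag{4}$$

For a unit vector $v\in V^0$ and $j\ge1$, consider the vector with $v$ in block $0$, $-J_jv/\tau$ in block $j$, and zeros elsewhere. It lies in $\ker\Gamma$, and projecting onto it shows that $\frac12\ge v^{\mathsf T}Qv\ge(1+\tau^{-2}\|J_jv\|^2)^{-1}$. Therefore
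$$\|J_jv\|\ge\tau\|v\|\qquad\text{for all }v\in V^0,\ 0\le j\le k.\tag{5}$$

#### A.1.4 Discarding Directions Near Breakpoints

For a neuron $\nu$ of layer $j\ge1$ with weight vector $w_\nu$, let $g_\nu\triangleq J_{j-1}^{\mathsf T}w_\nu$. Let $m_\nu$ be the distance from its preactivation to the nearest breakpoint. Visit the $kd$ neurons in a fixed order, and select $\nu$ if
$$m_\nu<\rho\cdot\operatorname{dist}\big(g_\nu,\operatorname{span}\{g_{\nu'}:\nu'\text{ already selected}\}\big).$$
Let $\mathcal K_1$ be the selected set and $r\triangleq|\mathcal K_1|\le d$. Every subspace $V$ orthogonal to the selected vectors satisfies
$$\rho\|\Pi_Vg_\nu\|\le m_\nu\qquad\text{for all }\nu.\tag{6}$$

To bound $r$, let $\mathcal G$ consist of $\zeta_1,\dots,\zeta_k$, $\mathsf{Bin}(T_0)$, $A$, $\mathcal K_1$, and one bit per selected neuron indicating the nearer endpoint of its piece. There are at most $(ek)^d$ possible sets $\mathcal K_1$, and $H(\mathsf{Bin}(T_0))\le d\log(1/B)+cd$. By Lemma 1,
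$$h(T_0|\mathcal G)\ge d\log B-H_A-cd\log k.$$

Given $\mathcal G$, the preactivation of $\nu$ is $g_\nu\cdot T_0$ plus a constant. Orthonormalize the selected vectors in order. By the selection rule, each of the $r$ resulting coordinates of $T_0$ lies in an interval of length $2\rho$ determined by the preceding ones. The remaining $d-r$ coordinates lie in a known ball of radius $B\sqrt d/2$. Its volume is at most $B^{d-r}e^{\pi d/4}$, because $\int e^{-\pi\|x\|^2}\mathsf dx=1$ in every dimension. Thus
$$h(T_0|\mathcal G)\le d\log B-\mathbb E[r]\log\frac B{2\rho}+d.$$
Comparing the two bounds gives
$$\mathbb E[r]\le c(H_A+d\log k)/\Lambda.\tag{7}$$

#### A.1.5 Resampling the Noise

For a set $\mathcal K$ of neurons, define the following subspaces, which depend only on $(A,\mathcal K)$:
$$V\triangleq V^0\cap\{g_\nu:\nu\in\mathcal K\}^\perp,\qquad\mathcal E\triangleq J_0V\oplus\cdots\oplus J_kV\subseteq\mathbb R^{(k+1)d}.$$
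In the affine recursion, adding $u=(J_0v_0,\dots,J_kv_k)\in\mathcal E$ to $\zeta$ changes the preactivation of a neuron $\nu$ of layer $j$ by
$$\lambda_\nu(u)\triangleq g_\nu\cdot\Big(sv_0+\beta\sum_{l=1}^{j-1}v_l\Big).$$
This vanishes if $\nu\in\mathcal K$. If $\mathcal K\supseteq\mathcal K_1$, then (5), (6) and the Cauchy–Schwarz inequality give
$$|\lambda_\nu(u)|\le m_\nu\tau\sqrt k\,\|u\|.\tag{8}$$

Let $\zeta'\sim\gamma$ be independent of everything so far. Start with $\mathcal K=\mathcal K_1$ and $u=\Pi_{\mathcal E}(\zeta'-\zeta)$. While some $\nu$ has $|\lambda_\nu(u)|>m_\nu/2$, add the first such $\nu$ to $\mathcal K$ and recompute $\mathcal E$ and $u$.

Each step lowers $\dim V$, so the procedure ends with $|\mathcal K|\le2d$. Applying (8) to $u_{\rm old}-u_{\rm new}$ shows that each step moves $u$ by more than $1/(2\tau\sqrt k)$. The subspaces are nested, so these moves are orthogonal. Hence the number of steps is at most $4\tau^2k\|\zeta'-\zeta\|^2$, whose expectation is at most $c\tau^2k^2d\le d/\Lambda$.

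From now on, $\mathcal K$, $V$ and $\mathcal E$ denote the final values, and $n\triangleq\dim V$. By (4) and (7),
$$\mathbb E[n]\ge d-c(H_A+d\log k)/\Lambda.\tag{9}$$
Set $\xi\triangleq\Pi_{\mathcal E}\zeta$, $\zeta^\perp\triangleq\zeta-\xi$ and $\Xi\triangleq(A,\mathcal K,Y,\zeta^\perp,\zeta')$. The next bound is the key step, because it does not involve $H_A$.

**Lemma 3.** $\mathbb E\,D(P_{\xi|\Xi}\|\gamma_{\mathcal E})\le cd\log k$.

*Proof.* At termination, $|\lambda_\nu(u)|\le m_\nu/2$ for every $\nu$. By induction over the layers, $\zeta+u$ produces the same pattern as $\zeta$. That is,
$$\alpha(Y,\zeta^\perp+\Pi_{\mathcal E}\zeta')=A.\tag{10}$$

Let $n_*\le(ek)^{2d}$ be the number of sets of at most $2d$ neurons. For each pattern $a$ and each such set $K$, with $\mathcal E=\mathcal E(a,K)$, restrict the measure $P_Y\otimes\gamma_{\mathcal E^\perp}\otimes\gamma$ to
$$\{(y,z^\perp,z'):\alpha(y,z^\perp+\Pi_{\mathcal E}z')=a\}.$$
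Before the restriction, $z^\perp+\Pi_{\mathcal E}z'$ is standard Gaussian and independent of $y$. The restricted measure therefore has mass $(P_Y\otimes\gamma)(\alpha=a)$, and these masses sum to one over $a$. Taking the disjoint union over $(a,K)$ and dividing by $n_*$ defines a probability measure $\mu$ on the values of $\Xi$.

Let $f$ be the density of $P_{Y,\zeta}$ with respect to $P_Y\otimes\gamma$. Consider the law that draws $\Xi$ from $\mu$ and then $\xi$ from $\gamma_{\mathcal E}$. By (10), the true law of $(\Xi,\xi)$ is absolutely continuous with respect to it, with density almost surely equal to $n_*f(Y,\zeta)$. The divergence between the two laws is thus $D(P_{Y,\zeta}\|P_Y\otimes\gamma)+\log n_*$. The chain rule and (3) conclude the proof. ∎

#### A.1.6 Accumulation of the Noise

Write $\xi=(\xi_0,\dots,\xi_k)$ and
$$D_j\triangleq\mathbb E\,D(P_{\xi_j|\Xi,\xi_0,\dots,\xi_{j-1}}\|\gamma_{J_jV}).$$
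Lemma 3 states that $\sum_jD_j\le cd\log k$. By (5), each map $J_l:V\to J_lV$ is invertible. Let $F_{jl}\triangleq J_jJ_l^{-1}$ on $J_lV$. Given $\Xi$, the vector $T_j/\beta$ is a constant plus
$$\tau^{-1}J_j\xi_0+\sum_{l=1}^jF_{jl}\xi_l.$$
Let $a_j$ be the logarithm of the factor by which $F_{j1}$ multiplies $n$-dimensional volume, with $a_j=0$ if $n=0$. The corresponding factor for $F_{jl}$ is $e^{a_j-a_l}$.

For $0\le i<j$, the variables $(\Xi,\xi_0,\dots,\xi_i)$ determine $T_i$. Conditioning on them, and using Lemma 1 and Lemma 2 with $G=0$, gives
$$\tfrac12\mathbb E\log\det\Big(\mathrm I_d+\sum_{l=i+1}^jF_{jl}F_{jl}^{\mathsf T}\Big)\le d(\Delta+2)+\sum_{l=i+1}^jD_l.\tag{11}$$

We claim that
$$|\mathbb E\,a_j|\le cd\log k,\qquad1\le j\le k.\tag{12}$$
The upper bound follows from (11) with $i=0$, keeping only the term $l=1$. For the lower bound, note that $a_1=0$ and take $j\ge2$. Given $\Xi$, let $F$ and $G$ be the linear parts of $\xi\mapsto T_1/\beta$ and $\xi\mapsto T_j/\beta$. For $x\in J_jV$, let $Ux\in\mathcal E$ have $\tau J_j^{-1}x$ in block $0$, $-x$ in block $j$, and zeros elsewhere. Then $GU=0$ and $FU=F_{1j}$, and (5) gives $\|U\|\le\sqrt2$. Hence
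$$F\Pi_{\ker G}F^{\mathsf T}\succeq\tfrac12F_{1j}F_{1j}^{\mathsf T}.$$
Lemmas 1–3, applied to $R(T_1|T_j)$, now give $-\mathbb E\,a_j\le cd\log k$. This proves (12).

Let $t\triangleq\lceil k/\log k\rceil\le k/2$ and take $i=j-t$ in (11). Restricting to $J_jV$ and using the concavity of $\log\det$, we get
$$\frac{\mathbb E[n]}2\log t+\frac1t\sum_{p=0}^{t-1}\mathbb E[a_j-a_{j-p}]\le d(\Delta+2)+\sum_{l=j-t+1}^jD_l.$$
Average this over $j=t,\dots,k$. For each $p$, the sum over $j$ of $a_j-a_{j-p}$ telescopes to at most $2t$ terms. Each $D_l$ appears at most $t$ times. By (12) and Lemma 3, both averaged sums are at most $c(t/k)d\log k\le cd$ in absolute value. Therefore
$$\frac{\mathbb E[n]}2\log t\le d(\Delta+c).$$
Inserting (9) and using $\log^2k\le c\Lambda$ proves the theorem. ∎

### A.2 Proof of Theorem 4

Notation in this subsection is independent of Appendix A.1.

#### A.2.1 The Code

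A *word* is an element of $\mathbb F_2^q$, identified with an integer in $[0,2^q)$. Let $m$ exceed a large constant, and let $n$ be a multiple of $m$. The following argument is standard (Gallager, 1963; Sipser & Spielman, 1996).

There exist 33 partitions of $\{1,\dots,n\}$ into blocks of size $m$ such that every set of $r\le n/m^3$ indices meets at least $31r$ blocks. To see this, choose the partitions independently and uniformly, and expose the $33r$ memberships of a fixed set one at a time. Each falls in an already occupied block with conditional probability at most $rm/n$. The property therefore fails with probability at most
$$\sum_{1\le r\le n/m^3}(en/r)^r\,2^{33r}(rm/n)^{2r}\le\sum_{r\ge1}(2^{33}e/m)^r<1.$$
Consequently, if $|U|\le n/m^3$, at most $4|U|$ of the memberships of $U$ are in blocks containing two or more elements of $U$.

The code consists of the vectors of $n$ words whose sum over every block is zero. It has at least $2^{qn(1-33/m)}$ elements, and its minimum distance exceeds $n/m^3$. A *decoding step* computes all block sums, and then adds to each word the bitwise majority of its 33 block sums.

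If the error set $E$ has size at most $n/(2m^3)$, a decoding step leaves at most $|E|/2$ errors. Indeed, a word $i$ that is wrong afterwards has at least 17 blocks meeting $E\setminus\{i\}$. If $F$ were a set of such words with $|E|/2<|F|\le|E|$, then $U=E\cup F$ would satisfy $17|F|\le4|U|\le8|E|$, a contradiction.

#### A.2.2 Registers and Processors

A word $w$ is represented by the level $x_0+\delta w$. A *register* consists of one neuron in each layer. It applies $\sigma$ to its own previous output, except in layers where it is overwritten. It *holds $w$ to accuracy $\epsilon$* if its output is within $\epsilon$ of $\sigma^{\circ j}(x_0+\delta w)$. Here the age $j\ge1$ counts the layers since the last write, inclusive. All ages will be fixed in advance.

An *instruction* reads at most 34 registers, applies a fixed Boolean function bitwise, and overwrites one register.

**Lemma 4.** *There are parameters $x_0,\delta,q,t$ and $\Lambda\le m\le\Lambda^c$ with the following properties, where $k\triangleq3mt$.*

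1. *Every instruction on registers of age at most $2k$ is implemented by a subnetwork of depth $t$ and width at most $cm/\Lambda$, called a processor. Whatever values it reads, the following holds with probability at least $1-m^{-6}$. The target holds some word to accuracy $\delta/100$, and this word is correct if the registers read held their words to accuracy $\delta/10$.*
2. *For any $k$ consecutive layers, the noise of a register has the following property with probability at least $1-m^{-6}$. Over every subinterval without a write, an accuracy of at most $\delta/10$ worsens by at most $\delta/100$.*
3. *We have $q\log2\le\Lambda$. Moreover, $\Lambda-q\log2$ is at most $\log\Lambda+\frac12\log\log\Lambda+c$ for ReLU and hard tanh, and at most $c\log\Lambda$ for tanh.*

*Proof.* Each instruction below involves at most $cm^2$ noise variables. Outside an event of probability $cm^{-10}$, all of them are bounded by $\lambda\triangleq5\beta\sqrt{\log m}$. A processor first copies its inputs into its own neurons.

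**Comparators:** A comparator receives an affine function $u$ of a layer's outputs. Using $O(1)$ neurons, it returns, as an affine function of their outputs, a *bit*: a number within $4\lambda$ of $0$ or $1$. If $|u|\ge\delta/20$, the bit represents $\mathbf 1\{u>0\}$. For other $u$ it may represent either value, and we allow a probability $O(\sqrt\beta)$ that no bit is returned. These exceptions total $o(m^{-6})$ per instruction. Comparators also implement Boolean gates and carry bits between layers.

For tanh and hard tanh, one noisy neuron computing $\frac12+\frac12\sigma(u/\beta^3)$ suffices unless $|u|<\beta^2$. This does not happen in a Boolean gate. In all our other uses, $u$ contains a noisy processor neuron with coefficient one, so it happens with probability at most $\beta$.

For ReLU, two neurons compute
$$\eta^{-1}\big(\sigma(u+\eta/2)-\sigma(u-\eta/2)\big)\in[0,1]$$
with a Gaussian error of standard deviation $\sqrt2\beta/\eta$. Apply this three times, with $\eta=\delta/10$, $\delta$ and $\frac12$, subtracting $\frac12$ between stages. For the $\delta$ chosen below, the first two errors are at most $\frac18$. The first output lies within $\delta/2$ of $\frac12$ with probability $O(\delta^2/\beta)=O(\sqrt\beta)$. Otherwise the last two stages saturate, and the result is the required bit.

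**ReLU and hard tanh:** For a large constant $\kappa$, take
$$m=\lceil\Lambda\rceil,\qquad x_0=\tfrac14,\qquad\delta=\kappa\beta\Lambda\sqrt{\log\Lambda},\qquad q=\Big\lfloor\log_2\frac1{4\delta}\Big\rfloor.$$
The levels lie in $[\frac14,\frac12]$, and $\sigma$ is the identity on $[0,1]$. The processor keeps a remainder $r$ for each input, initially its copy, and an accumulator, initially $\frac14$. For $i=q-1,\dots,0$, it does the following:

- It applies a comparator to each $r-\frac14-\delta(2^i-\frac12)$, and subtracts $\delta2^i$ times the resulting bit from $r$.
- It evaluates the Boolean function on these bits, and adds $\delta2^i$ times the result to the accumulator.

Finally, it writes the accumulator to the target. The width is $O(1)$ and $t=O(\Lambda)$, with constants independent of $\kappa$.

The error added to each remainder and to the accumulator is $O(\Lambda\lambda)$, which is at most $\delta/100$ for large $\kappa$. Thus the output is near a level whatever the inputs. If the inputs have accuracy $\delta/10$, every comparison has margin at least $\delta/4$, so the output is correct. This proves Part 1.

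For Part 2, the error of a register is a Gaussian random walk as long as its value stays in $[0,1]$. Since $k=O(\Lambda^2)$, this walk travels $\delta/200$ within $k$ steps with probability at most $2\exp(-\delta^2/(ck\beta^2))$. For large $\kappa$ this is at most $m^{-6}$. Part 3 is immediate.

**Tanh:** For a large integer constant $\kappa$, take
$$t=\lceil\Lambda\rceil^\kappa,\qquad m=\lceil\Lambda\rceil t,\qquad x_0=0,\qquad q=\Big\lfloor\log_2\frac1{\beta k^3}\Big\rfloor,\qquad\delta=\frac{2^{-q}}{2k}.$$
Then $\delta\ge\beta k^2/2$. Part 3 is immediate. Part 2 holds because tanh is 1-Lipschitz, $k\le3m^2$, and $k\lambda\le\delta/100$.

For Part 1, let $j\le3k$. On $[-1/k,1/k]$, the derivative of $\tanh^{\circ j}$ is at least $(1-k^{-2})^{3k}\ge\frac12$. Hence the thresholds
$$\theta_j(w)\triangleq\tanh^{\circ j}\big(\delta(w-\tfrac12)\big)$$
separate the levels of age $j$ with margin $\delta/4$.

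For complex $|z|\le\frac12$ we have $|\tanh z|\le|z|(1+|z|^2)$. Therefore $\tanh^{\circ j}$ is analytic and bounded by $2/k$ on $|z|\le1/k$. By Cauchy's estimate, $\theta_j(w)$ is a power series in $(w-\frac12)2^{-q-1}\in[-\frac12,\frac12]$ with coefficients bounded by one. Keep $O(\Lambda)$ terms and round their coefficients to $O(\Lambda)$ bits. Schoolbook arithmetic then gives a Boolean circuit that computes $\theta_j(w)$ to within $\beta$ from the bits of $w$. Its size is bounded by a polynomial in $\Lambda$ that does not depend on $j$ or $\kappa$. We pad these circuits to a common depth.

The processor finds each input word by binary search. Each comparison is between its copy of the input, whose age $j$ is known, and $\theta_j(w)$, formed as a weighted sum of bits. For accurate inputs the margin is at least $\delta/4-\delta/10-O(t\lambda)\ge\delta/20$. The processor then computes the output bits $o_i$ and feeds $\delta\sum_i2^io_i$ to the target, with error $O(\lambda)$. For large $\kappa$, its width and depth are at most $t\le m/\Lambda$. ∎

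#### A.2.3 The Network

Let $n=m^5\lceil\log(2L)\rceil$. Use $n$ data registers, together with one register and one processor for each of the $33n/m$ blocks. The width is $d\le n(1+c/\Lambda)$. The input $X$ lists the levels of a uniformly chosen codeword, which the first layer writes to the data registers.

The remaining layers form rounds of $k$ layers. A round has three phases, each consisting of $m$ instruction slots of $t$ layers:

1. Copy every data register onto itself.
2. Compute the block sums, adding one member per slot.
3. Apply the majority update to every data register.

Every register is written in each round, so ages are at most $2k$. Idle neurons have zero weights and bias.

A *fault* is a failure of the event in Part 1 or Part 2 of Lemma 4, and is attributed to the target or the register concerned. Given the past, the instructions of one slot fail independently. Failures of Part 2 are independent across registers. So the number of faults of each kind in a round is stochastically dominated by a binomial variable with mean at most $35n/m^6$. By the Chernoff bound, a round has at most $n/(132m^4)$ faults except with probability $2\cdot2^{-n/(264m^4)}$.

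At the start of a round, let $E$ be the set of data registers that do not hold their codeword symbol to accuracy $\delta/50$. Suppose $|E|\le n/(2m^3)$. After the first phase, every data register without a fault holds some word. Assign the correct symbol to the others. The resulting vector differs from the codeword only within $E$.

Call a block *tainted* if its register or one of its members has a fault. Every data register with no tainted block ends the round holding, to accuracy $\delta/50$, the output of an exact decoding step on this vector. Each fault taints at most 33 blocks. Hence the number of errors at the end of the round is at most
$$\frac{|E|}2+33m\cdot\frac n{132m^4}\le\frac n{2m^3}.$$

The same Chernoff bound covers the initial write. Extend the network to the end of the round containing layer $L$. By a union bound and the minimum distance of the code, $X$ can be recovered there with probability at least $1-1/\Lambda$. Data processing and Fano's inequality give
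$$I(X;T_L)\ge\Big(1-\frac1\Lambda\Big)\Big(1-\frac{33}m\Big)nq\log2-\log2\ge d(q\log2-c).$$
Part 3 of Lemma 4 yields the stated rates.

It remains to check admissibility for ReLU. Regardless of faults, a comparator returns a number in $[0,1]$ plus Gaussian noise of standard deviation $O(\beta)$. Since $|\sigma(u)|\le|u|$, every accumulator and register has root mean square at most $\frac12+O(k\beta)$. All other neurons have root mean square $O(1)$, and they form a fraction $O(1/\Lambda)$ of each layer. Hence $\mathbb E\|S_\ell\|^2\le d$. ∎

### A.3 Proofs of Theorems 1 and 2

The lower bounds follow from (2) and Theorem 4. For the upper bounds, we apply Theorem 3 to the first $k+1\le L$ hidden layers and use data processing. We keep the notation of Appendix A.1 and may again assume $\Delta\le\log k\le2\log\Lambda$.

#### A.3.1 ReLU and Hard Tanh

By (1), we may assume that $L_*$ exceeds a numerical constant. Take $\tilde\sigma=\sigma$ and $k=\lfloor L_*/\log^3L_*\rfloor$, so that $k\le\Lambda^2/\log^3\Lambda$.

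Let $p$ be the expected fraction of the neurons of layer $j$ that lie on a flat piece of $\sigma$. Given $A_j$, each of these outputs a known constant plus its noise. Compare the conditional law of $T_j$ with a product Gaussian that has variance $\beta^2$ on these coordinates, centered at the constants, and is standard on the others. This gives
$$h(T_j|A_j)\le-pd\Lambda+cd.$$
On the other hand, Lemma 1 gives $h(T_j|A_j)\ge-d\Delta-d\log3$. Hence $p\le c\log\Lambda/\Lambda$. With $H_b$ denoting binary entropy, subadditivity and concavity yield
$$H(A_j)\le d\big(H_b(p)+p\log2\big)\le cd\,\frac{\log^2\Lambda}\Lambda.$$
Summing over the layers,
$$\frac{H_A\log k}{d\Lambda}\le\frac{ck\log^3\Lambda}{\Lambda^2}\le c.$$
Theorem 3 now gives
$$\Delta\ge\tfrac12\log\frac k{\log k}-c\ge\tfrac12\log L_*-2\log\log L_*-c,$$
which proves Theorem 1. ∎

#### A.3.2 Tanh

Take $k=\lfloor\Lambda/\log^2\Lambda\rfloor$. Let $\tilde\sigma$ interpolate tanh on a grid of $O(\Lambda/B)$ points with mesh at most $B$ in $[-\Lambda,\Lambda]$, and let it be constant outside this interval. Then $\|\sigma-\tilde\sigma\|_\infty\le B^2+2\beta^2\le\beta^{1.2}$. The pattern $A_j$ determines each coordinate of $S_j$ to within $B$, so $H(\mathsf{Bin}(T_j)|A_j)\le cd$.

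The unit lattice cube containing $T_{j-1}$ has entropy at most $cd$. Within that cube, the pair $(A_j,\mathsf{Bin}(T_{j-1}))$ is almost surely determined by a region of an arrangement of at most $cd\Lambda/B$ hyperplanes. An arrangement of $M\ge d$ hyperplanes in $\mathbb R^d$ has at most $(eM/d)^d$ regions. Thus
$$H\big(A_j,\mathsf{Bin}(T_{j-1})\big)\le d\log(\Lambda/B)+cd.$$
By Lemma 1, $H(\mathsf{Bin}(T_{j-1}))\ge h(T_{j-1})+d\log(1/B)\ge d\log(1/B)-d\Delta$. Subtracting gives $H(A_j|\mathsf{Bin}(T_{j-1}))\le cd\log\Lambda$, and the chain rule yields
$$H_A\le\sum_{j=1}^k\Big[H\big(A_j\big|\mathsf{Bin}(T_{j-1})\big)+H\big(\mathsf{Bin}(T_j)\big|A_j\big)\Big]\le ckd\log\Lambda.$$
The last term in Theorem 3 is again bounded by a constant. Therefore $\Delta\ge\frac12\log\Lambda-\frac32\log\log\Lambda-c$, which proves Theorem 2. ∎
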